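# A Short Proof that Genetic Programming Evolves Conjunctions in the Presence of Disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Doerr, Lissovoi and Oliveto proved that the RLS-GP system, given both AND and OR and evaluating programs on the complete truth table, evolves the conjunction of $n$ variables in $O(\ell n\log^2 n)$ expected iterations. Here $\ell=(1+c)n$ limits the tree size and $c>0$ is a constant. Their proof combines a super-multiplicative drift theorem with martingale concentration and a restart argument. We derive the bound from two short counting arguments and one application of additive drift. The new proof gives explicit constants and works for every $\ell\ge n$. We also give a short proof of their generalisation guarantee for training sets of polynomial size.

## 1 Introduction

Genetic Programming (GP) searches for a program with a desired behaviour by varying syntax trees and keeping those that perform well on test inputs [8]. Rigorous analyses have concentrated on simple systems such as RLS-GP, which maintains one tree and makes one random change to it per iteration. After early results on non-executable trees [5], such systems were shown to evolve $\mathrm{AND}_n=x_1\wedge\dots\wedge x_n$ efficiently when AND is the only available function [9, 10]. That setting has recently been analysed for Cartesian GP as well [1].

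Doerr, Lissovoi and Oliveto [3] considered the harder situation in which OR is also available. They equipped RLS-GP with subtree deletion and a limit of $\ell=(1+c)n$ leaves, and proved an expected runtime of $O(\ell n\log^2 n)$ on the complete truth table. The journal version [4] retains their proof, and we know of no other.

Their proof has three stages. The first establishes a super-multiplicative drift theorem. The second applies it to the iterations in which the tree has room for another leaf. The third uses the Azuma–Hoeffding inequality to show that such iterations are frequent, and concludes with Markov's inequality and restarts. The third stage relies on $\ell-n=\Theta(n)$, although the abstracts of [3, 4] state the bound for $\ell\ge n$.

In this paper, we show that it is enough to examine a single iteration. We give each tree a *credit*, which is zero if the tree is at the size limit. Otherwise it counts the leaves that may still be added, plus the nodes at which an inserted AND acts on the whole program. A tree at the limit gains constant credit in expectation. Any other tree may lose credit, but only in proportion to its chance of making a useful insertion. A weighted combination of rescaled fitness and credit therefore has constant drift in every non-optimal state. This proves the bound for all $\ell\ge n$, that is, whenever the target can be represented at all.

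For training sets of polynomial size, [3] shows that RLS-GP is likely to reach any polynomially small generalisation error in $O(\log n)$ iterations. We shorten this proof too, by observing that a sample which lets the run continue almost certainly also exposes a harmful mutation.

Several ingredients come from earlier work. Counting the zeros of wrongly classified inputs, weighing a deletion by the number of leaves it removes, and exhibiting inputs that expose a harmful mutation are all ideas from [3]. Our rescaling of the fitness is the usual one from variable drift [7, 11], which [3] mentions as another route to its drift theorem. Potentials combining fitness and tree size appear in [2]. The new elements are the credit, with its one-step analysis, and the conditioning argument of Lemma 4.2. No result of [3, 4] is assumed.

## 2 Preliminaries

Let $n\ge2$ and $\ell\ge n$ be integers. A program is a binary tree $X$ whose inner nodes are labelled AND or OR and whose leaves are labelled by variables from $x_1,\dots,x_n$. We write $|X|$ for its number of leaves, so it has $2|X|-1$ nodes. It is *full* if $|X|=\ell$. The fitness $f(X)$ is the number of training inputs on which $X$ disagrees with $\mathrm{AND}_n$. The algorithm of [3] is as follows.

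> **Algorithm 1: RLS-GP with subtree deletion and size limit $\ell$.**
>
> The first iteration replaces the empty tree by a uniformly random variable. Each later iteration does the following to the current tree $X$.
>
> 1. Draw an operation from $\{\mathrm{INS},\mathrm{DEL},\mathrm{SUB}\}$, a function from $\{\mathrm{AND},\mathrm{OR}\}$ and a variable $x_j$, independently and uniformly.
> 2. Create an offspring $X'$ according to the operation.
>    - INS: replace the subtree at a uniformly random node by the drawn function, applied to that subtree and $x_j$ in random order.
>    - DEL: remove the subtree at a uniformly random node, and let its sibling replace its parent. Choosing the root has no effect.
>    - SUB: relabel a uniformly random leaf with $x_j$.
> 3. If $|X'|\le\ell$ and $f(X')\le f(X)$, accept $X'$ as the current tree.

Let $N(X)$ be the number of inputs in $\{0,1\}^n$ on which $X$ is true. Every tree is true on the all-ones input, and is wrong on exactly its other $N(X)-1$ true inputs. Thus an offspring that logically implies its parent is accepted whenever it respects the size limit. As AND and OR are monotone, this covers every AND-insertion and every deletion of a child of an OR node.

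We use the additive drift theorem in the following form.

**Theorem 2.1 (additive drift [6]).** *Let $\Phi$ be a non-negative function on the states of a finite Markov chain, and let $\delta>0$. Suppose that a step from any state outside a target set decreases $\Phi$ by at least $\delta$ in expectation. Then the expected time to reach the target set from a state $X$ is at most $\Phi(X)/\delta$.*

We write $\lg$ for the binary logarithm and $H_n=\sum_{k=1}^n 1/k$.

## 3 Complete truth table

In this section all $2^n$ inputs are used for training. Hence $f(X)=N(X)-1$, the value of $N$ never increases during a run, and $X$ is optimal exactly when $N(X)=1$. We write $X^+$ for the current tree after one iteration started from $X$.

We measure the distance to the optimum by
$$
g(X)=2n\lg(n+1)\sum_{r=2}^{N(X)}\frac1{r\lg r}.
$$
Like $N$, it never increases. The terms with $2^k\le r<2^{k+1}$ sum to at most $1/k$, so
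$$
0\le g(X)\le 2n\lg(n+1)H_n. \tag{1}
$$
Conjoining a random variable reduces this distance by at least one in expectation.

**Lemma 3.1.** *If $X$ is not optimal and $j$ is uniform in $\{1,\dots,n\}$, then $E[g(X)-g(X\wedge x_j)]\ge1$.*

*Proof.* List the $N=N(X)\ge 2$ true inputs of $X$ by increasing number of zeros. At most $(n+1)^z$ inputs have at most $z$ zeros, since the positions of the zeros can be written as a padded $z$-tuple. Hence the $r$-th input in the list has at least $\lg r/\lg(n+1)$ zeros.

Conjoining $x_j$ makes a true input false exactly when its $j$-th bit is zero. Using $(N!)^2=\prod_{r=1}^N r(N+1-r)\ge N^N$, we obtain
$$
E[N-N(X\wedge x_j)]\ge\frac{\lg (N!)}{n\lg(n+1)}\ge\frac{N\lg N}{2n\lg(n+1)}.
$$
Each input made false removes a term from the sum defining $g$, and so lowers $g$ by at least $2n\lg(n+1)/(N\lg N)$. ∎

Call a node, whether a leaf or an inner node, a *top node* if none of its proper ancestors is an OR. Let $a(X)$ be the number of top nodes. The root is one, so $a(X)\ge1$. An AND-insertion of $x_j$ at any top node gives a tree equivalent to $X\wedge x_j$.

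Such an insertion is accepted unless the tree is full. To account for full trees, we define the *credit*
$$
w(X)=\begin{cases}0&\text{if $X$ is full},\\ \ell-|X|+a(X)&\text{otherwise}.\end{cases}
$$
Since $a(X)<2|X|$, we have $0\le w(X)\le 2\ell$.

**Lemma 3.2.** *If $X$ is full and not optimal, then $E[w(X^+)]\ge1/6$.*

*Proof.* Each node is chosen for deletion with probability at least $1/(6\ell)$. It therefore suffices to find accepted deletions whose offspring have total credit at least $\ell$.

If $X$ has no OR, then its $\ell\ge n$ leaves miss some variable and so repeat another. Deleting one copy of the repeated variable preserves the function and is accepted. The offspring has $\ell-1$ leaves, all of them top nodes, so its credit is at least $1+(\ell-1)=\ell$.

Otherwise some top node is an OR. Consider all deletions of a child of a top OR node. Each is accepted, and each leaves at least $a(X)$ top nodes, because the sibling takes the place of the OR. The credit of each offspring is thus at least $a(X)$ plus the number of leaves removed. Every leaf that is not a top node is removed by one of these deletions, and there are at least $\ell-a(X)$ such leaves. The total credit is at least $a(X)+(\ell-a(X))=\ell$. ∎

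The two lemmas give the main theorem. Its special case $\ell=(1+c)n$ is Theorem 3.4 of [3] and Theorem 4 of [4], in the numbering of the arXiv versions.

**Theorem 3.3.** *For every $\ell\ge n$, the number $T$ of iterations that RLS-GP needs to evolve $\mathrm{AND}_n$ using the complete truth table satisfies*
$$
E[T]\le 1+12\ell+312\,\ell n\lg(n+1)H_n=O(\ell n\log^2 n).
$$

*Proof.* We show that from every non-optimal tree $X$, the non-negative potential
$$
\Phi(X)=26\ell\,g(X)+2\ell-w(X)
$$
decreases by at least $1/6$ in expectation.

If $X$ is full, this follows from Lemma 3.2, because $w(X)=0$ and $g$ does not increase.

If $X$ is not full, let $a=a(X)$. An AND-insertion at a top node occurs with probability at least $\frac13\cdot\frac12\cdot\frac a{2\ell}$. It is accepted, and its variable is uniformly distributed. No other outcome increases $g$, so Lemma 3.1 shows that $g$ decreases by at least $a/(12\ell)$ in expectation. Since an iteration adds at most one leaf, we always have
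$$
w(X^+)\ge\ell-|X^+|\ge\ell-|X|-1=w(X)-(a+1).
$$
Consequently,
$$
E[\Phi(X)-\Phi(X^+)]\ge\frac{26a}{12}-(a+1)=\frac{7a}6-1\ge\frac16 .
$$

The claim follows from (1) and Theorem 2.1, applied after the first iteration. ∎

The proof does not use the initialisation, so the same bound holds from any starting tree with at most $\ell$ leaves.

## 4 Polynomially sized training sets

Now suppose that each iteration draws $s$ fresh inputs, independently and uniformly, and evaluates both parent and offspring on them. The resulting fitness of a tree is its *sampled error*. Its *generalisation error* is the fraction of all $2^n$ inputs on which it is wrong. The run stops and returns the current tree as soon as that tree's sampled error is at most a threshold $A$.

The following is Theorem 4.1 of [3], with an explicit range for the constant $c'$.

**Theorem 4.1.** *Let $c>0$ and $c'\ge2$ be constants, and let $\ell\ge n$, $s=\lceil n^c\lg^2n\rceil$ and $A=c'\lg n$. With probability $1-O(\log^2(n)/n)$, RLS-GP stops within $O(\log n)$ iterations and returns a tree with generalisation error at most $n^{-c}$.*

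Call a tree *plain* if it has no OR and no repeated variable. We will show that the tree is likely to stay plain and grow until the run stops. The next lemma deals with the harmful mutations.

**Lemma 4.2.** *Let $X$ be plain, and let $X'$ arise from it by deleting a non-root node or by an OR-insertion of a variable not in $X$. The probability that $X'$ is accepted and the run does not stop in that iteration is at most $1/n$.*

*Proof.* Since $X$ implies $X'$, the offspring is wrong on all $N(X)-1$ inputs on which $X$ is wrong. Take a variable in the subtree at the mutated node of $X$. Set it to 0, and set all other variables occurring in $X$ or $X'$ to 1. This describes at least $2^{n-|X|-1}=N(X)/2$ inputs on which $X'$ is wrong and $X$ is right. So $X$ is wrong on at most two thirds of the inputs on which $X'$ is wrong.

Condition on which of the $s$ draws are errors of $X'$. These draws are then independent and uniform among the inputs on which $X'$ is wrong. For $X'$ to be accepted without the run stopping, there must be more than $A$ of them, and all must be errors of $X$ too. This has probability at most $(2/3)^A\le(4/9)^{\lg n}\le1/n$. ∎

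*Proof of Theorem 4.1.* Let $k=\lceil(c+1)\lg n\rceil$ and $\tau=24k+2$. For large $n$ we have $\tau\le\ell$, so the size limit plays no role in the first $\tau$ iterations. Draw the operations, functions and variables of these iterations in advance.

For $Y\sim\mathrm{Bin}(m,p)$, Markov's inequality gives
$$
\Pr[Y\le b]\le2^bE[2^{-Y}]=2^b(1-p/2)^m\le2^be^{-E[Y]/2}. \tag{2}
$$
Each of the following events has probability $O(\log^2(n)/n)$.

1. *Two of the $\tau$ drawn variables coincide.* The probability is at most $\tau^2/n$.
2. *At most $k$ AND-insertions are drawn for iterations $2,\dots,\tau-1$.* Their expected number is $4k$, so (2) gives the bound $2^ke^{-2k}\le1/n$.
3. *The event of Lemma 4.2 occurs within $\tau$ iterations.* The probability is at most $\tau/n$.
4. *The parent in iteration $\tau$ is plain, has more than $k$ leaves, and has non-zero sampled error.* The probability is at most $s2^{-k}$.
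5. *A tree with generalisation error above $n^{-c}$ is returned within $\tau$ iterations.* Parent and offspring are independent of the sample of their iteration, and such a tree has expected sampled error at least $\lg^2n$. By (2), the probability is at most $2\tau\, n^{c'}e^{-(\lg^2n)/2}$.

Suppose that none of these events occurs, and that the run does not stop within $\tau$ iterations. Every drawn variable is new, so substitutions and AND-insertions keep a plain tree plain. As event 3 does not occur, no other change to a plain tree is accepted. By induction, the tree stays plain and never shrinks.

All AND-insertions are accepted, so the parent in iteration $\tau$ has more than $k$ leaves. Its sampled error is then zero and the run stops, a contradiction. Hence the run stops within $\tau$ iterations. As event 5 does not occur, the returned tree has generalisation error at most $n^{-c}$. ∎

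## 5 Conclusion

We have given short proofs of both performance guarantees of [3]. On the complete truth table, one potential function replaces the super-multiplicative drift theorem, the concentration bound and the restarts. Counting top nodes in the credit also extends the result to every size limit $\ell\ge n$: a full tree with few removable leaves has many places for a useful insertion once room has been made.

We do not expect the bound to be tight. The experiments in [3] suggest that larger limits make RLS-GP faster, whereas the bound grows with $\ell$ and says nothing when there is no limit. Our analysis allows the root to be the only top node, so a proof that typical trees have many top nodes would be a natural way to improve it.
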